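# Uniformly Optimal False Discovery Rate Control for Stationary Totally Positive Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spatial methods for false discovery rate (FDR) control let a neighborhood of each voxel stand in for the whole image. This is usually justified by a Markov random field whose range must be estimated. We show that positive dependence can replace the Markov assumption. Suppose that the field of true and false null hypotheses is stationary on a periodic lattice and totally positive (MTP₂). Suppose also that, given this field, the $p$-values are independent, with a monotone alternative density that satisfies two moment conditions. Then the posterior null probability of a voxel is determined, to any given mean square accuracy, by a bounded number of $p$-values. The bound depends on neither the field nor the number $n$ of voxels. If the autocovariance flattens at a given rate, a cube of bounded range suffices, however far the interactions reach. We then construct a procedure that sees one image of $p$-values and controls the FDR in finite samples. If the alternative density also vanishes at $p=1$, its expected number of true positives falls short by only $o(n)$ of that of an oracle who knows the model and works at any fixed lower level. This holds uniformly over all such fields, with no Markov, mixing or ergodic assumption.

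**Index Terms**—False discovery rate, Neuroimaging, Markov random field, Total positivity, Neighborhood selection

## I. INTRODUCTION

A voxelwise imaging study tests a very large number of hypotheses, and the false null hypotheses tend to occur together. Procedures that control the false discovery rate (FDR) [2] can gain much power from this fact.

Nguyen et al. [1] do so by fitting a Markov random field (MRF) to a thresholded map. Their method rests on two suppositions. The first is coherency: significant neighbors make a voxel less likely to be null. The second is that a small neighborhood carries the useful spatial information. They estimate its range from the data, and obtain the smallest possible range in a study where about 60% of the brain is significant. This suggests a question. Does coherency itself force a small neighborhood to suffice?

The optimal statistic for FDR control is the posterior null probability given the whole image [3]. Data-driven procedures attain its performance in hidden Markov chains [3], [4]. Hidden MRFs were used for neuroimaging in [5], where the asymptotic theory was left open. The method of [6] is valid in finite samples for any working model, but its power depends on that model. Sliding-window rules are asymptotically optimal denoisers for each fixed stationary source [7], but the window needed depends on the source.

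Locality of posteriors is known for monotone MRFs under a mixing hypothesis [8], and for local observation models on amenable graphs [9]. These results start from a given graph of interactions. Without such a graph, total positivity is known to constrain exact conditional independence [10] and to permit greedy neighborhood selection in Gaussian models [11]. We know of no earlier bound on neighborhood size that holds for all stationary totally positive binary fields.

In this article we answer the question for stationary fields, with total positivity as the meaning of coherency. Under the noise model of Section II, we prove that a bounded neighborhood always suffices. We give a condition on the autocovariance alone under which it can be taken to be a cube. We then show that oracle power can be learned from one image, uniformly over the class. The main step is a structure theorem: at suitable sample sizes, the information that a sparse random sample carries about a voxel is shared, level set by level set, with many other voxels.

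The proofs borrow Friedgut's junta argument [12], the treatment of continuous variables by binary digits [13], the sequential representation of monotone measures [14], and conditioning on a random sample [15]. The entropy cancellation in Lemma 10 is related to transport proofs of the four functions theorem [16].

## II. MODEL

### A. Marginal Model

The voxels form a periodic lattice $\Lambda=\mathbb Z_{n_1}\times\mathbb Z_{n_2}\times\mathbb Z_{n_3}$ with $n$ points and maximum distance $\|\cdot\|$. Let $H_i=0$ if the null hypothesis at voxel $i$ is true, and $H_i=1$ otherwise. Let $P_i$ be the $p$-value and put $X_i=1-P_i$.

Given $H$, the $X_i$ are independent. They are uniform when $H_i=0$ and have density $f$ when $H_i=1$. We assume that

$$f\text{ is increasing and not constant},\qquad \int_0^1 f^2<\infty,\qquad \int_0^1 1/f<\infty. \tag{1}$$

Monotonicity is always meant in the weak sense. The one-sided $z$-tests simulated in [1] satisfy (1) at every positive effect size, and also have $f(0+)=0$. For $S\subset\Lambda$ we write $\tau_S=\mathbb P(H_0=0\mid X_S)$.

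### B. Coherent Fields

We call $H$ *coherent* if its law $\mu$ is translation invariant and totally positive (MTP₂), that is,

$$\mu(h\vee h')\,\mu(h\wedge h')\ge\mu(h)\,\mu(h')\quad\text{for all }h,h'. \tag{2}$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. By the FKG inequality [17], any increasing event in the other $X_j$ then lowers the null probability at voxel $i$, given $X_i$. This is the form of coherency assumed in [1].

The class contains the autologistic law of [1], in which the conditional log odds at a voxel equal $a+b\times(\text{neighborhood mean})$, for every $a$, every $b\ge0$ and every range. It also contains critical fields, fields with coexisting phases, and fields with many-body or latent interactions on any number of scales.

## III. NEIGHBORHOODS

### A. Size

**Theorem 1.** *Assume (1). For every $\varepsilon>0$ there is $K=K(\varepsilon,f)$ such that every coherent field, on every lattice $\Lambda$, has a set $S$ with $|S|\le K$ and*
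$$\mathbb E(\tau_\Lambda-\tau_S)^2\le\varepsilon .$$

By stationarity, $i+S$ serves voxel $i$ equally well. All proofs are given in the appendices.

### B. Range

The set $S$ need not lie near the origin. For example, antipodal voxels may be equal, with different pairs independent. It turns out that such behavior can be excluded by inspecting only the autocovariance $\Gamma(k)=\operatorname{cov}(H_0,H_k)$.

**Theorem 2.** *Assume (1), let $\varepsilon>0$, and let $\kappa(r)$ decrease to zero. There are $d<\infty$ and $\delta_*>0$, depending only on $\varepsilon,\kappa,f$, with the following property. If a coherent field satisfies*
$$|\Gamma(k)-\Gamma(k')|\le\kappa(\|k\|)+\delta_*\quad\text{whenever }\|k-k'\|=1, \tag{3}$$
*then the cube $S=\{k:\|k\|\le d\}$ satisfies $\mathbb E(\tau_\Lambda-\tau_S)^2\le\varepsilon$.*

Condition (3) does not ask correlations to decay. For the autologistic law of range $d_0$, on a lattice with sides exceeding $2d_0$, adjacent neighborhood means differ by $O(1/d_0)$. The left side of (3) is therefore $O(b/d_0)$ for $\|k\|\ge2$. For fixed $b$, the range needed for testing thus stays bounded as the interaction range tends to infinity.

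### C. Shared Level Sets

Let $\pi$ be a uniformly random ordering of $\Lambda$, independent of $(H,X)$. Let $R_t$ consist of its first $t$ voxels, and put
$$M_j(t)=\mathbb E(H_j\mid\pi,X_{R_t}).$$
Let $1/\delta\ge2$ be an integer. We call a sample size $s\ge1$ *$\delta$-quiet* if
$$s/\delta\le\delta n\quad\text{and}\quad\mathbb E\big(M_0(s/\delta)-M_0(s)\big)^2\le\delta .$$
Quiet sizes are plentiful, and at such a size $M_j(s)$ hardly depends on $\pi$ (Lemma 8).

**Theorem 3.** *Assume (1). For every $\varepsilon>0$ there are $K<\infty$ and $\delta_0>0$, depending only on $\varepsilon,f$, such that the following holds for every coherent field. Let $T$ be $\delta'$-quiet for some $\delta'\le\delta_0$, and let $M_j^*$ be the average of $M_j(T)$ over $\pi$. For all $\theta\in[0,1]$ outside a set of measure at most $\varepsilon$, at least $n/(KT)$ voxels $j$ satisfy*
$$\mathbb P\big(I\{M_j^*>\theta\}\ne I\{M_0^*>\theta\}\big)\le\varepsilon .$$

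We call these voxels the *twins* of $0$ at level $\theta$. The mean over a few twins reveals on which side of $\theta$ the value $M_0^*$ lies. In this sense, long-range information is always carried by neighborhood means.

### D. The Role of Total Positivity

A field is *associated* if any two increasing functions of it have nonnegative covariance.

**Proposition 4.** *For every $f$ satisfying (1), Theorems 1 and 2 become false if (2) is replaced by association.*

## IV. SPATIAL FDR CONTROL

### A. Rejection Rule

Let $N_R$, $N_{01}$ and $N_{11}$ denote the numbers of rejections, false positives and true positives. Fix an integer $q\ge2$ and an enumeration of $\Lambda$. We call $\lceil qP_i\rceil$ the *bin* of voxel $i$.

A *local rule* consists of a set $S\subset\Lambda\setminus\{0\}$ with $|S|\le q$, two tables $\{1,\dots,q\}^S\to\{0,1/q,\dots,1\}$, and an integer $l\in[0,n]$. The threshold $t_i$ is obtained by looking up the bins on $i+S$, in the first table for the first $l$ voxels and in the second table for the rest. Voxel $i$ is rejected if $P_i\le t_i$. Let $\mathcal R$ be the set of local rules.

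In the manner of [19], we estimate the false positives of a rule by
$$\hat N_{01}=q\sum_i t_i\,I\{P_i>1-1/q\}.$$
Put $B_n=(q+1)^2\{n\log(2n|\mathcal R|)/2\}^{1/2}$. Our procedure uses a rule that solves

$$\max_{\mathcal R}\,(N_R-\hat N_{01})\quad\text{subject to}\quad \hat N_{01}+B_n\le(\alpha-1/n)N_R. \tag{4}$$

It rejects nothing if no rule is feasible. It uses neither $\mu$ nor $f$.

### B. FDR Control

**Theorem 5.** *Fix any configuration of true and false null hypotheses. If the $p$-values are independent and the null $p$-values are uniform, then procedure (4) has $\mathrm{FDR}\le\alpha$ for all $n$ and $q$.*

Validity therefore does not rely on coherency.

### C. Power

**Theorem 6.** *Assume (1) and $f(0+)=0$. Let $q=q_n\to\infty$, with $q_n\le\log\log n$ for large $n$. There is a sequence $\varepsilon_n\to0$, depending only on $f$ and $(q_n)$, such that the following holds. For every coherent field, every $0\le\alpha'<\alpha\le1$, and every competing procedure with counts $N_R',N_{01}',N_{11}'$, procedure (4) satisfies*
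$$\mathbb EN_{11}\ \ge\ \mathbb EN_{11}'-\frac{n\varepsilon_n+\mathbb E(N_{01}'-\alpha'N_R')_+}{\alpha-\alpha'} .$$

The competitor may know $\mu$ and $f$. For the oracle of [3] at level $\alpha'$, the last expectation is $O(\sqrt n)$ by (9) below. One may also let $\alpha'\to\alpha$ slowly.

No such uniform result is possible over all stationary fields when $\alpha<1/2$. Let $H$ be a random translate of a pattern of fair coin tosses. An oracle who knows the pattern recovers $H$ with high probability. Averaged over patterns, a procedure that does not know it faces independent $H_i$, and cannot find nearly all effects without rejecting nearly every voxel.

## V. CONCLUSION

For stationary fields observed through the noise model (1), total positivity is enough to justify testing from bounded neighborhoods. The autocovariance can certify that a cube will do. When $f(0+)=0$, a single image suffices to attain oracle power uniformly.

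Several limitations remain. The constants produced by our proofs are very large and (4) is an exhaustive search, so we do not propose it as a practical algorithm. We have also assumed stationarity, periodic boundaries and conditionally independent noise. The true growth of $K(\varepsilon,f)$ and the treatment of spatially correlated noise are natural next questions.

## APPENDIX A
## AUXILIARY RESULTS

Throughout, $H$ is coherent, and $c,C$ are positive constants depending only on $f$. Put $g_a=1-a+af$ and $\bar H=n^{-1}\sum_jH_j$. Let $\varphi$ be the affine function of $I\{x>1/2\}$ with $\mathbb E(\varphi(X_i)\mid H)=H_i$.

For $x\in(0,1)^R$, let $M_j(x)$ and $\sigma_{jk}(x)$ be the means and covariances of $H$ given $X_R=x$. We write $\sigma_{jk}(t)$ for $\sigma_{jk}(X_{R_t})$.

We use the following standard facts [17], [18]. The density $p$ of $X_R$ satisfies (2). Given $X_R=x$, and possibly one $H_j$, the pair $(H,X)$ is associated, and its law increases stochastically with $x$.

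**Lemma 7.**

*(a) $\sigma_{jk}\ge0$ and $\sigma_{kl}\ge\sigma_{jk}\sigma_{jl}$. If $R\subset R'$, then $\mathbb E(\sigma_{jk}(X_{R'})\mid X_R)\le\sigma_{jk}(X_R)$.*

*(b) If $x\le y$, then $M_k(y)-M_k(x)\ge\max\{\sigma_{jk}(x),\sigma_{jk}(y)\}\,(M_j(y)-M_j(x))$.*

*(c) Let $U$ be a function of $H$ and $k\notin R$. Given $X_R$, the variance of $\mathbb E(U\mid X_R,X_k)$ lies between $c$ and $C$ times $\operatorname{cov}(U,H_k\mid X_R)^2$.*

*(d) $\mathbb E\operatorname{var}(\bar H\mid\pi,X_{R_t})\le C/t$ and $\mathbb E\sum_k\sigma_{0k}(t)\le Cn/t$.*

*Proof.* (a) Use association and the law of total covariance. Conditioning on $H_j$ gives $\sigma_{kl}\ge\sigma_{jk}\sigma_{jl}/\sigma_{jj}$.

(b) Write $M_k(y)$ as an average over $H_j$, and replace $\mathbb E(H_k\mid y,H_j)$ by the smaller $\mathbb E(H_k\mid x,H_j)$. This gives
$$M_k(y)\ge M_k(x)+(M_j(y)-M_j(x))\,\sigma_{jk}(x)/\sigma_{jj}(x).$$
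The reverse replacement in $M_k(x)$ gives the bound with $\sigma_{jk}(y)$. If $H_j$ is constant, (a) and (b) are trivial.

(c) With $a=M_k(X_R)$, observing $X_k$ changes the mean of $U$ by $\operatorname{cov}(U,H_k\mid X_R)(f-1)/g_a$, evaluated at $X_k$. The integral $\int(f-1)^2/g_a$ lies between $(\int|f-1|)^2$ and $\int(f-1)^2(1+1/f)$.

(d) The mean of $\varphi(X_k)$ over $R_t$ estimates $\bar H$ with mean square error at most $C/t$. The second bound follows by stationarity. ∎

**Lemma 8.** *There is $Q=Q(\delta)$ such that, for every $t\in[Q,n]$, the interval $[t/Q,\delta^2t]$ contains a $\delta$-quiet size. If $s$ is $\delta$-quiet, then $M_j(s)$ is within $2\sqrt\delta$ in $L^2$ of its average over $\pi$.*

*Proof.* Put $s_i=\lfloor t\delta^{2+1/\delta}\rfloor\delta^{-i}$ for $0\le i\le1/\delta$. The mean squared increments of the martingale $M_0(s_i)$ sum to at most one, so one of them is at most $\delta$.

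For the second claim, complete two independent $s$-samples at random to a common $2s$-sample. Each of the two posterior means is within $\sqrt\delta$ of the one for the larger sample. Now apply Jensen's inequality. ∎

### Sequential Representation

Given $\pi$, generate $X$ from independent uniform variables $V_k$ as follows. At *step* $r$, let $k=\pi(r+1)$ and let $X_k$ be the $V_k$-quantile of $g_{M_k(r)}$. Then $X$ increases with $V$. Starting from larger values on $R_r$ also produces larger later values.

**Lemma 9.** *Fix $\pi$. Let $F(X)$ be increasing, and let $G(X_S,V_J)$ be increasing in $V_J$, both bounded. Then $\mathbb E\operatorname{var}(F\mid X_{S\cup J})\le\mathbb E(F-G)^2$.*

*Proof.* We have $V_k=X_k-M_k(r)\int_0^{X_k}(1-f)$, and the integral is nonnegative. Given $X_{S\cup J}$, the function $G$ therefore decreases in the remaining coordinates of $X$. By association its conditional covariance with $F$ is nonpositive. Hence the conditional variance of $F$ is at most that of $F-G$. ∎

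Fix $s\ge1$. We call $\omega=V_{R_s}$ the *state*, and write $v$ for the other $V_k$. Different states are always independent and driven by the same $v$. Put $X=X(\omega,v)$ and $X'=X(\omega',v)$. With all arguments restricted to $R_r$, define
$$\beta_j(r)=M_j(X\vee X')-M_j(X\wedge X')-|M_j(X)-M_j(X')|.$$
This is the sum of two nonnegative terms: the excess of $M_j(X\vee X')$ over the larger of $M_j(X),M_j(X')$, and the shortfall of $M_j(X\wedge X')$ below the smaller.

**Lemma 10.** $\sum_{r=s}^{n-1}\mathbb E\,\beta_{\pi(r+1)}(r)^2\le Cs$.

*Proof.* On $R_r$ define
$$Y_r=\log\frac{p(X\vee X')\,p(X\wedge X')}{p(X)\,p(X')}\ \ge0 .$$
Since $p(x)\le\prod_k(1+f(x_k))$ and $\mathbb E\log p(X)\ge0$, we have $\mathbb EY_s\le Cs$.

At step $r\ge s$, let $a\ge a'$ be the two values $M_k(X),M_k(X')$. Given the past, $X_k\vee X_k'$ has density $g_a$ and $X_k\wedge X_k'$ has density $g_{a'}$. The conditional mean of $Y_r-Y_{r+1}$ therefore equals
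$$\mathrm{KL}\big(g_a\,\|\,g_{M_k(X\vee X')}\big)+\mathrm{KL}\big(g_{a'}\,\|\,g_{M_k(X\wedge X')}\big).$$
By Pinsker's inequality this is at least $c\beta_k(r)^2$. Sum over $r$. ∎

### Ordering of States

For the rest of this appendix, $s$ is $\delta$-quiet and $s/\delta\le T\le n$. Let $\psi:[0,1]\to[0,1]$ be increasing and $L$-Lipschitz, with $L\ge1$. Put
$$F=\psi(M_0(T)),\qquad N_r=\mathbb E(F\mid\pi,X_{R_r}),\qquad w_r=\operatorname{var}(N_{r+1}\mid\pi,X_{R_r}).$$
For $r\le T$, both $N_r$ and $LM_0(r)-N_r$ increase with $X_{R_r}$. So $w_r$ is at most $L^2$ times the corresponding variance for $M_0$, and Lemma 7(c) gives

$$w_r\le CL^2\sigma_{0k}(r)^2,\qquad k=\pi(r+1). \tag{5}$$

We often use the fact that, from any stopping time onward, the $w_r$ have conditional expected sum at most one. Define
$$\chi(\omega,\omega')=\mathbb E_v|F(\omega,v)-F(\omega',v)|-|N_s(\omega)-N_s(\omega')|\ \ge0 .$$

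Write $\omega\prec_r\omega'$ if $M_k(r)$ is strictly smaller for $(\omega,v)$ than for $(\omega',v)$, where $k=\pi(r+1)$. Given $\xi\in(0,1)$, say that step $r$ *misorders* $(\omega,\omega')$ if $N_r(\omega')-N_r(\omega)\ge\xi$ but $\omega\prec_r\omega'$ fails.

**Lemma 11.** *(a) $\mathbb E\chi\le CL\sqrt\delta$.*

*(b) $\displaystyle\mathbb E\sum_{r=s}^{T-1}\big(w_r(\omega)+w_r(\omega')\big)I\{r\text{ misorders }(\omega,\omega')\}\le CL^3\sqrt\delta/\xi$.*

*Proof.* (a) By Lemma 10, some $r\in[s,s/\delta)$ has $\mathbb E\beta_{\pi(r+1)}(r)^2\le C\delta$. Since $\pi(r+1)$ is uniform outside $R_r$, stationarity gives $\mathbb E\beta_0(r)\le C\sqrt\delta+r/n\le C\sqrt\delta$.

Continuing $X\vee X'$ from step $r$ with the same $v$ produces an image above both $X$ and $X'$. Given the past at step $r$, the mean of $(F(X)-F(X'))_+$ is thus at most
$$N_r(X\vee X')-N_r(X')\le L\big\{(M_0(X)-M_0(X'))_++\beta_0(r)\big\},$$
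with arguments restricted to $R_r$. Label the states so that $M_0(s)$ is smaller for $\omega$. The positive part is then at most the sum of $|M_0(r)-M_0(s)|$ over the two states, which has mean at most $2\sqrt\delta$. Finally, $\chi\le2\mathbb E_v(F(X)-F(X'))_+$ under either labeling.

(b) The steps $r<s/\delta$ contribute at most $2L^2\delta$. At a misordering step, $M_0(X')-M_0(X)\ge\xi/L$ and $M_k(X')\le M_k(X)$. Apply Lemma 7(b) to $X\le X\vee X'$ and to $X\wedge X'\le X'$. This gives
$$\beta_k(r)\ge(\xi/L)\max\{\sigma_{0k}(X),\sigma_{0k}(X')\}.$$
By (5), the later steps therefore contribute at most
$$\frac{CL^3}{\xi}\sum_{r\ge s/\delta}\mathbb E\,\sigma_{0k}(r)\beta_k(r).$$
By stationarity, $\sigma_{0k}(r)$ may be replaced here by $n^{-1}\sum_j\sigma_{jk}(r)$, the conditional covariance of $\bar H$ and $H_k$. By Lemma 7(c) and (d), its mean squares over $r\ge s/\delta$ sum to at most $C\delta/s$. The Cauchy–Schwarz inequality and Lemma 10 bound the sum by $C\sqrt\delta$. ∎

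### A Bounded Range of Sample Sizes

For $s<t\le T$ and an integer $D$, put
$$\Sigma(\omega)=\sum_{k\in R_t\setminus R_s}\sigma_{0k}(s),\qquad J(\omega)=\{k\in R_t\setminus R_s:\sigma_{0k}(s)\ge1/D\}.$$
Let $G(\omega,v)$ be the conditional mean of $N_t$ given $\pi$, $\omega$ and the first $D$ binary digits of each $V_k$ with $k\in J(\omega)$. It increases with $v$.

**Lemma 12.** *If $t\le Qs$, then $\mathbb E\Sigma\le CQ$. Moreover $\mathbb E(N_t-G)^2\to0$ as $D\to\infty$, at a rate depending only on $Q,L,f$.*

*Proof.* The first claim follows from Lemma 7(d), since a voxel outside $R_s$ enters $R_t$ with probability at most $2t/n$.

Fix $\pi$ and $\omega$. For a digit $b$ of $v$, let $\partial_b\in[0,1]$ be the increase in $N_t$ when that digit changes from 0 to 1, and let $I_b=\mathbb E\partial_b$.

For an increasing function $g$ of one uniform variable, the mean effect of digit $l$ is twice an alternating sum of integrals over the dyadic intervals of length $2^{-l}$. It is at most twice the difference between the last and first integrals, hence at most $4\cdot2^{-l/2}\operatorname{sd}(g)$. Apply this to $N_{r+1}$ as a function of $V_k$. By (5) and Lemma 7(a), digit $l$ of $V_k$ has
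$$I_b\le CL\,2^{-l/2}\sigma_{0k}(s).$$
So $I=\sum_bI_b\le CL\Sigma$, and every digit not used by $G$ has $I_b\le CL/D$.

Expand $N_t$ in Walsh functions. The squared coefficients of degree above $m$ sum to at most $I/m$. The Bonami–Beckner inequality [20] bounds the squared coefficients of degree at most $m$ of any $h$ by $3^m\|h\|_{4/3}^2$ in total. Taking $h=\partial_b$, those of $N_t$ that involve $b$ sum to at most $3^mI_b^{3/2}$. Hence
$$\mathbb E_v(N_t-G)^2\le I\big\{1/m+3^m(CL/D)^{1/2}\big\}.$$
Take expectations, then choose $m$ and $D$ in turn. ∎

### Recovering a Level Set from Another Voxel

Fix $\pi$, and put $\rho_r=\mathbb E(N_r(1-N_r)\mid\pi)$. Let $1/\varepsilon\ge10$ be an integer, $\zeta=\varepsilon^2$ and $\gamma=\varepsilon^3/2$.

A *cut* is a set of states $\{N_s>y\}$ with $y\in[\varepsilon,1-\varepsilon]$ and $\mathbb P(|N_s-y|\le\gamma)\le\zeta$. By averaging, every subinterval of $[\varepsilon,1-\varepsilon]$ of length $\varepsilon$ contains such a $y$. A cut is *proper* if its probability lies in $(3\zeta,1-3\zeta)$.

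For $k=\pi(r+1)$, let $u_{k,v}(\omega)$ be a uniformly distributed rank of $\omega$ that refines $\prec_r$. It depends on $v$ only through earlier steps, and its definition does not involve voxel $0$. Say that $k$ *captures* a cut at $v$ if, for some multiple $z$ of $\zeta$, the cut differs from $\{u_{k,v}>z\}$ by a set of probability at most $6\zeta$.

**Lemma 13.** *For $a>0$ there is $\lambda=\lambda(a,\varepsilon)\in(0,\varepsilon^2)$ such that the following holds, except on a set of $\pi$ whose probability tends to zero with $\delta$ at a rate depending only on $a,\varepsilon,L,f$. If $t\le T$ and $\varepsilon^3\rho_s/2-\rho_t\ge a$, then every proper cut satisfies*
$$\mathbb E_{\omega,v}\sum_{r=s}^{t-1}w_r\,I\{\pi(r+1)\text{ captures the cut at }v\}\ge3\lambda .$$

*Proof.* Let $B^-$ be a subset of $\{N_s<y-\gamma\}$ of probability $\zeta$ on which $N_s$ is largest, and let $\Omega^-$ be the rest of that set. Define $B^+$ and $\Omega^+$ symmetrically within $\{N_s>y+\gamma\}$. Let $B$ be the complement of $\Omega^-\cup\Omega^+$, so that $2\zeta\le\mathbb P(B)\le3\zeta$.

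*Good steps capture the cut.* Call step $r$ *good* at $v$ if the pairs in $\Omega^-\times\Omega^+$ for which $\omega\prec_r\omega'$ fails have probability at most $\zeta^2$. In that case
$$\mathbb P(\Omega^-,\,u_{k,v}>z)\;\mathbb P(\Omega^+,\,u_{k,v}\le z)\le\zeta^2\quad\text{for all }z.$$
Choose $z$ to make the two factors equal, and round it. The resulting error is at most $2\zeta+\mathbb P(B)+\zeta\le6\zeta$.

*States near the cut move.* By the choice of $B^\pm$,
$$\mathbb E(N_s(1-N_s);B)\ge\varepsilon\zeta\{\mathbb E(N_s;\Omega^-)+\mathbb E(1-N_s;\Omega^+)\}\ge\varepsilon^3\,\mathbb E(N_s(1-N_s);B^c).$$
The left side is thus at least $\varepsilon^3\rho_s/2$. Hence a state $\omega_1$ drawn from $B$ has $\mathbb E\sum_{s\le r<t}w_r(\omega_1)\ge a$.

Draw $\omega_2$ from $B^+$ if $N_s(\omega_1)\le y$, and from $B^-$ otherwise. The two initial values differ by at least $\gamma$. Let $\nu$ be the first time at which either $N_r(\omega_i)$ has moved by $\gamma/4$, or $t$ if that is earlier. Put
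$$Z=\mathbb E\sum_{s\le r<\nu}\big(w_r(\omega_1)+w_r(\omega_2)\big).$$
Then $\mathbb P(\nu<t)\le16Z/\gamma^2$ and $a\le Z+\mathbb P(\nu<t)$. Therefore $Z\ge a\gamma^2/17$.

*Little of this movement occurs at bad steps.* Let $Z_{\rm bad}$ be the part of $Z$ from steps that are not good. Take two further states $\omega,\omega'$. Then $\zeta^2Z_{\rm bad}$ is at most the same expected sum over the steps $r<\nu$ at which $(\omega,\omega')\in\Omega^-\times\Omega^+$ and $\omega\prec_r\omega'$ fails.

Let $\xi=\delta^{1/4}$, which we may assume is at most $\gamma/6$. For such pairs, $N_s(\omega)\le N_s(\omega_i)\le N_s(\omega')$. By Doob's inequality, the probability that

$$N_r(\omega)-\xi\le N_r(\omega_i)\le N_r(\omega')+\xi\qquad(i=1,2) \tag{6}$$

ever fails is at most $\xi^{-1}$ times a sum of four values of $\chi$. The steps from the first failure onward contribute at most twice this probability.

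At each remaining step, $N_r(\omega')-N_r(\omega)\ge\gamma/2-2\xi\ge\xi$, so the step misorders $(\omega,\omega')$. For each $i$ there are two possibilities.

1. The value $N_r(\omega_i)$ is more than $\xi$ from both $N_r(\omega)$ and $N_r(\omega')$. By (6) and transitivity, the step misorders $(\omega,\omega_i)$ or $(\omega_i,\omega')$.
2. The martingale $Y_r=N_r(\omega_i)-N_r(\omega^\circ)$ has $|Y_r|\le\xi$, for some $\omega^\circ\in\{\omega,\omega'\}$. Then $w_r(\omega_i)$ is at most $2w_r(\omega^\circ)$ plus twice the conditional variance of $Y_{r+1}$. The mean of $|Y_r|$ rises by at most $\chi(\omega_i,\omega^\circ)$ in total, and $Y_t^2\le|Y_t|$. From the first time that $|Y_r|\le\xi$, these variances therefore have expected sum at most $\xi+\chi(\omega_i,\omega^\circ)$.

The pair $(\omega_1,\omega_2)$ has density at most $\zeta^{-2}$ with respect to two independent states. By Lemma 11, $Z_{\rm bad}$ is thus bounded by a function of $\pi$ that does not depend on $y$ or $t$ and has mean at most $C\zeta^{-4}L^3\delta^{1/4}$. Outside the stated exceptional set, $Z_{\rm bad}\le Z/2$.

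Finally, each $\omega_i$ has density at most $1/\zeta$. The sum in the lemma is therefore at least $\zeta Z/4\ge\zeta a\gamma^2/68$. ∎

## APPENDIX B
## PROOF OF THEOREMS

### Proof of Theorem 3

It suffices to obtain the error probability $C\varepsilon$ when $1/\varepsilon\ge10$ is an integer. We choose constants in the order
$$\lambda=\lambda(\varepsilon^4/4,\varepsilon),\quad m,\quad\varepsilon_1,\quad\lambda'=\lambda(\varepsilon^3\varepsilon_1/16,\varepsilon),\quad m',\quad\varepsilon_0,\quad L,\quad\delta,\quad\delta_0,\quad A,\quad D.$$
Here $m,m',L,A,D$ are large, and $\varepsilon_1,\varepsilon_0,\delta,\delta_0$ are small, in terms of $f$ and the earlier constants. Let $Q=Q(\delta)$.

*Step 1: reduction to a covering.* For $\theta$ outside a set of measure $4/(L\varepsilon_0)\le\varepsilon$,
$$\mathbb P(|M_0(T)-\theta|\le1/L)+\mathbb P(|M_0^*-\theta|\le1/L)\le\varepsilon_0 .$$
Let $\psi$ rise linearly from 0 at $\theta-1/L$ to 1 at $\theta$, and put $F^*=\psi(M_0^*)$. Then
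$$\mathbb E\rho_T\le\varepsilon_0,\qquad\mathbb E|F-F^*|\le2L\sqrt{\delta_0},\qquad\mathbb E|F^*-I\{M_0^*>\theta\}|\le\varepsilon_0 .$$

We construct a random family $\mathcal F$ of at most $KT/2$ functions of $X$, in a way that does not single out voxel $0$. With probability at least $3/4$, it will contain a function within $C\varepsilon$ of $F$ in $L^1$, given $\pi$.

The same argument applies to every voxel $j$. So some realization of $\mathcal F$ approximates $I\{M_j^*>\theta\}$ within $C\varepsilon$ for at least $n/2$ voxels. At least $n/(KT)$ of these share an approximant, and translating one of them to the origin proves the theorem.

*Step 2: choice of scale.* For $R\subset\Lambda$ let $e(R)=\mathbb E\,Y(1-Y)$, where $Y=\mathbb E(F^*\mid X_R)$. This decreases with $R$, and $|e(R_r)-\rho_r|\le\mathbb E(|F-F^*|\mid\pi)$. Let $t$ be the least integer with $\mathbb Ee(R_t)\le\varepsilon_1$. Then $t\le T$ and $\mathbb E\rho_t\le2\varepsilon_1$. Note also that $\mathbb E(|F-N_t|\mid\pi,X_{R_t})\le2N_t(1-N_t)$.

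If $t<Q$, then $N_t$ is an increasing function of fewer than $Q$ uniform variables. It is within $Q2^{-D}$ in $L^1$ of a function of their first $D$ digits. We take for $\mathcal F$ all functions of these digits with values in $\varepsilon\mathbb Z\cap[0,1]$, and are done.

Otherwise choose a $\delta$-quiet $s\in[t/Q,\delta^2t]$. The set $R_{t-1}$ can be generated so as to contain $1/\delta$ independent copies of $R_s$. Hence
$$\varepsilon_1<\mathbb Ee(R_{t-1})\le\varepsilon_1/2+\mathbb P\big(e(R_s)>\varepsilon_1/2\big)^{1/\delta}.$$
It follows that $\rho_s\ge\varepsilon_1/4$ with probability as close to one as we wish.

*Step 3: the family.* Given $\pi$, draw independent references $(\omega^i,v^i)$ for $i\le m'$, where $m'\ge m$. Put into $\mathcal F$ the indicators of $\{u_{k,v^i}>z\}$ for all $k\in R_T\setminus R_s$, $i\le m'$ and $z\in\zeta\mathbb Z\cap[0,1]$.

For $k\in R_t\setminus R_s$, the *label* of $k$ consists of the first $D$ digits of $V_k$ and the numbers $\lceil u_{k,v^i}(\omega)/\zeta\rceil$ for $i\le m$. For $i\le m$ define the list
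$$\mathcal N_i(k)=\{l\in R_t\setminus R_s:\ \sigma_{kl}(s)\ge D^{-2}\text{ in state }\omega^i\},$$
and replace it by the empty set if it has more than $AD^3$ members. Let $W(k)$ be the set reachable from $k$ in at most two moves through these lists. For each $k$, put into $\mathcal F$ all functions of the labels on $W(k)$ with values in $\varepsilon\mathbb Z\cap[0,1]$.

The sets $W(k)$ have bounded size and the labels take boundedly many values. So $|\mathcal F|\le KT/2$ for some $K=K(\varepsilon,f)$.

*Step 4: a likely event.* By Step 2, Lemmas 11–13, Markov's inequality and the order of the constants, the following all hold with probability at least $0.9$.

- $\rho_s\ge\varepsilon_1/4$, $\ \rho_t\le\varepsilon^4/4$, $\ \rho_T\le\varepsilon^3\varepsilon_1/16$, and $\mathbb E((N_t-G)^2\mid\pi)\le\lambda$.
- The conclusion of Lemma 13 holds for both values of $a$ used above.
- For all distinct $i,i'\le m$ we have $\Sigma(\omega^i)\le A$, and each of the following is at most $\lambda^2/10$:
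$$\chi(\omega^i,\omega^{i'}),\qquad\mathbb E_\omega\chi(\omega,\omega^i),\qquad\mathbb E_v\{N_t(1-N_t)\}(\omega^i),\qquad\|(N_t-G)(\omega^i,\cdot)\|_2 .$$

*Step 5: the case $\rho_s<\varepsilon$.* Take a cut with $y\in[1/3,2/3]$. Its indicator is within $3\rho_s$ of $F$ in $L^1$. If the cut is not proper, a constant approximates $F$. If it is proper, apply Lemma 13 with horizon $T$. Since the $w_r$ from the first capturing step onward have expected sum at most one, some $k$ captures the cut at $v$ with probability at least $\lambda'$. With probability at least $0.9$ this happens at one of the $v^i$, and then $\mathcal F$ contains an approximant.

*Step 6: the case $\rho_s\ge\varepsilon$.* Take one cut with $y\in[l\varepsilon,(l+1)\varepsilon]$ for each $l=1,\dots,1/\varepsilon-2$. These divide the states into cells on which $N_s$ varies by at most $2\varepsilon$.

Call a state *active* if $N_s(1-N_s)\ge\lambda$. Apply Lemma 13 with horizon $t$. Inactive states contribute at most $\lambda$ to the sum there. Steps with $k\notin J(\omega)$ also contribute at most $\lambda$, because the martingale increments of $G$ vanish at those steps. So for each proper cut, with probability at least $\lambda$, the state $\omega$ is active and some $k\in J(\omega)$ captures the cut at $v$.

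With probability at least $0.9$, therefore, the first $m$ references include such a pair for every proper cut, and a state in every cell of probability at least $\varepsilon^2$.

We claim that the sets $J(\omega^i)$ of the active references, $i\le m$, all lie in one $W(k_0)$. Take two active references with $N_s(\omega^i)\le N_s(\omega^{i'})$. By Step 4,
$$\operatorname{cov}_v\big(N_t(\omega^i),N_t(\omega^{i'})\big)\ge N_s(\omega^i)\big(1-N_s(\omega^{i'})\big)-\lambda^2/5\ge4\lambda^2/5 .$$
If $J(\omega^i)$ and $J(\omega^{i'})$ were disjoint, the two functions $G$ would be independent, and this covariance would be at most $\lambda^2/5$. So the sets intersect.

Next let $k\in J(\omega^i)$. By Lemma 7(a), every $l\in J(\omega^i)$ has $\sigma_{kl}\ge D^{-2}$. Every $l$ with $\sigma_{kl}\ge D^{-2}$ has $\sigma_{0l}\ge D^{-3}$, so there are at most $AD^3$ such $l$ in $R_t\setminus R_s$. Thus $J(\omega^i)\subset\mathcal N_i(k)$. The claim follows by taking $k_0$ in any of the sets.

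The labels on $W(k_0)$ now determine the cell of $\omega$, except with probability $C\varepsilon$. On a cell containing $\omega^i$,
$$\mathbb E_v|F(\omega,v)-F(\omega^i,v)|\le2\varepsilon+\chi(\omega,\omega^i).$$
If $\omega^i$ is active, $F(\omega^i,\cdot)$ is within $\varepsilon$ of $G(\omega^i,\cdot)$, which is a function of those labels. Otherwise it is within $2\lambda$ of a constant. Cells without a reference have total probability at most $\varepsilon$. Hence $\mathcal F$ contains a function within $C\varepsilon$ of $F$. ∎

### Proof of Theorem 1

Again it suffices to obtain $C\varepsilon$, with $1/\varepsilon\ge10$ an integer. Let $K_1,\delta_0$ come from Theorem 3 with accuracy $\varepsilon^5$. Take $\delta\le\delta_0$ small in terms of $\varepsilon,K_1,f$, and let $Q=Q(\delta)$. If $n<Q$, use $S=\Lambda$. Otherwise take a $\delta$-quiet $s\ge n/Q$, and let $M_j^*$ be the average of $M_j(s)$ over $\pi$.

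*Long-range information.* For $l=1,\dots,1/\varepsilon-2$, choose $\theta\in[l\varepsilon,(l+1)\varepsilon]$ outside the exceptional set and with $\mathbb P(|M_0^*-\theta|\le2\varepsilon^3)\le8\varepsilon^2$. Let $\mathcal D$ be the set of twins at level $\theta$, and let $\bar M$ be the mean of $M_j^*$ over $\mathcal D$. By Markov's inequality, the following hold except with probability $C\varepsilon^2$:

- at most a fraction $\varepsilon^3/4$ of the twins have $M_j^*$ on the other side of $\theta$ from $M_0^*$;
- at most a fraction $1/8$ of them have $M_j^*$ within $2\varepsilon^3$ of $\theta$.

In that case $\bar M$ lies on the same side of $\theta$ as $M_0^*$, at distance at least $\varepsilon^3$.

By Lemma 7(a) and (d), the mean of $H$ over $\mathcal D$ has expected conditional variance at most $Cn\delta/(s|\mathcal D|)\le CK_1\delta$ at sample size $s/\delta$. By quietness and Lemma 8, this mean is within $(CK_1\delta)^{1/2}$ of $\bar M$ in $L^2$. It is estimated with mean square error $C\varepsilon^8$ by averaging $\varphi(X_j)$ over a suitable subset of $\mathcal D$ of size $\varepsilon^{-8}$. Such a subset exists by random selection, since $|\mathcal D|\ge1/(K_1\delta^2)$.

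Let $S_1$ be the union of these subsets. The thresholds $\theta$ divide $[0,1]$ into cells of length at most $2\varepsilon$, and $X_{S_1}$ predicts the cell of $M_0(s)$ with error probability at most $C\varepsilon$.

*The remaining information.* Apply Lemmas 11(a) and 12 with $t=T=n$ and $\psi(x)=x$, so that $F=1-\tau_\Lambda$. Choose $D$ with $\mathbb E(F-G)^2\le\varepsilon^2$.

Given $\pi$, draw one reference state from each cell of probability at least $\varepsilon^2$. Let $\hat G=G(\omega^i,v)$, where $\omega^i$ is the reference of the predicted cell, and let $\hat G=0$ if there is none. Let $J$ be the union of the sets $J(\omega^i)$. Then
$$\mathbb E|F-\hat G|\le C\varepsilon+\varepsilon^{-2}\mathbb E\chi\le C\varepsilon,\qquad\mathbb E|J|\le CDQ/\varepsilon^2 .$$
Fix $\pi$ and references for which both bounds hold up to a factor of three. Now $\hat G$ is a function of $X_{S_1}$ and $V_J$ that increases in $V_J$. Lemma 9 completes the proof, with $S=S_1\cup J$. ∎

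### Proof of Theorem 2

Let $S_1$, with $|S_1|\le K$, come from Theorem 1 with accuracy $\varepsilon/2$. Add its voxels to the cube $S$ one at a time. By Lemma 7(a) and (c),
$$\mathbb E(\tau_\Lambda-\tau_S)^2\le\varepsilon/2+CK\max_{k\notin S}\mathbb E\sigma_{0k}(X_S).$$
Given $\xi>0$, we choose $d$ and $\delta_*$ so that this maximum is at most $C\xi^{1/4}$.

Let $K_1,\delta_0$ come from Theorem 3 with accuracy $\xi$, and take $\delta\le\min(\delta_0,\xi)$. Starting from $p_0=\delta$, put $r_l=\lceil2/(\delta p_l)\rceil$, and choose $d_l>r_l$ and $p_{l+1}\le\delta p_l/2$ with
$$r_l\,\kappa(d_l-r_l)\le\xi^2,\qquad K_1p_{l+1}(2d_l+1)^3\le\xi^2,\qquad 0\le l<1/\delta .$$
Let $d$ exceed all $d_l$ and $1/p_{1/\delta}$, and put $\delta_*=\xi^2/\max r_l$. We may assume $n>d$, since otherwise $S=\Lambda$.

For some $l$, the sizes $T=\lfloor p_{l+1}n\rfloor$ and $T'=\lfloor p_ln\rfloor$ satisfy $\mathbb E(M_0(T')-M_0(T))^2\le\delta$. Then $T$ is $\delta$-quiet. Let $B$ be the cube of range $r_l$. By (3),

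$$|\Gamma(k+i)-\Gamma(k)|\le2\xi^2\qquad(i\in B,\ \|k\|>d_l). \tag{7}$$

Let $\mathcal D$ be the set of twins at a nonexceptional level $\theta$, and let $i\in B$. By (7), the mean of $H_{-j}-H_{i-j}$ over $j\in\mathcal D$ has second moment at most
$$4\xi^2+(2d_l+1)^3/|\mathcal D|\le5\xi^2 .$$
By Jensen's inequality the same holds with $M^*$ in place of $H$. Replacing the indicator below by that of a twin, translating, and averaging over $\mathcal D$, we get
$$\mathbb E\,I\{M_0^*>\theta\}(M_0^*-M_i^*)\le C\xi .$$
Integration over $\theta$ gives $\mathbb E(M_0^*-M_i^*)^2=2\,\mathbb EM_0^*(M_0^*-M_i^*)\le C\xi$.

Let $\eta$ and $\hat\eta$ be the means of $H_i$ and $\varphi(X_i)$ over $B$. Since $|B|\ge r_l$, Lemma 7(a) and (d) bound the expected conditional variance of $\eta$ at sample size $T'$ by $C\delta$. Hence both $\eta$ and $\hat\eta$ are within $C\sqrt\xi$ of $M_0(T)$ in $L^2$.

Put $Y=1-\tau_S$ and $\tilde Y=\mathbb E(Y\mid\pi,X_{R_T})$. Both increase with $X$. Association gives $\mathbb E(H_0-Y)\tilde Y\ge0$, while $\mathbb E(H_0-Y)\hat\eta=0$ because $B\subset S$. Therefore
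$$\mathbb E(M_0(T)-\tilde Y)^2=\mathbb E(H_0-Y)(M_0(T)-\tilde Y)\le\mathbb E(H_0-Y)(M_0(T)-\hat\eta)\le C\sqrt\xi .$$
For $k\notin S$, association and (7) now give
$$\operatorname{cov}(Y,H_k)\ge\operatorname{cov}(\tilde Y,H_k)\ge\operatorname{cov}(\eta,H_k)-C\xi^{1/4}\ge\Gamma(k)-C\xi^{1/4}.$$
Since $\mathbb E\sigma_{0k}(X_S)=\Gamma(k)-\operatorname{cov}(Y,H_k)$, this is the required bound. ∎

### Proof of Proposition 4

Let $m$ be odd, let $N>m$ be prime, and take $\Lambda=\mathbb Z_N^3$. Put $a_l=(1,l,l^2)$ for $l\le m$. Take independent fair bits $U_{l,z}$, and let $H_j$ be the majority of the $m$ bits $U_{l,a_l\cdot j}$. This field is stationary. It is associated because it is an increasing function of independent variables.

Any three of the $a_l$ are linearly independent, so two distinct voxels share at most two bits. Hence $\Gamma(k)=O(1/m)$ for $k\ne0$, and (3) holds with $\kappa(r)=I\{r\le1\}$ once $m$ is large. If $|S|\le K$, then $\mathbb P(H_0=1\mid X_{S\setminus\{0\}})=1/2+O(K/\sqrt m)$. For large $m$ this gives $\mathbb E\tau_S(1-\tau_S)\ge c$.

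Now fix $m$ and let $N\to\infty$. Two random voxels of the plane $a_l\cdot j=0$ share a further bit with probability at most $m/N$. The mean of $\varphi(X_j)$ over this plane therefore converges to $\mathbb E(H_0\mid U_{l,0})$, which identifies $U_{l,0}$. Thus $\mathbb E\tau_\Lambda(1-\tau_\Lambda)\to0$, and $\mathbb E(\tau_\Lambda-\tau_S)^2\ge c/2$ for every such $S$ once $N$ is large. ∎

### Proof of Theorem 5

Fix a local rule. Since $t_i$ is independent of $P_i$, a null voxel contributes zero to $\mathbb E(\hat N_{01}-N_{01})$, and any other voxel contributes a nonnegative amount. One $p$-value changes $\hat N_{01}-N_{01}$ by at most $(q+1)^2$. By McDiarmid's inequality [21] and a union bound, with probability at least $1-1/n$,

$$\big|\hat N_{01}-N_{01}-\mathbb E(\hat N_{01}-N_{01}\mid H)\big|\le B_n\quad\text{for all local rules.} \tag{8}$$

On this event every feasible rule has $N_{01}\le(\alpha-1/n)N_R$. Hence $\mathrm{FDR}\le\alpha$. ∎

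### Proof of Theorem 6

All error terms below are uniform over coherent fields and competitors. Since $|\mathcal R|\le(n+1)^{q+1}(q+1)^{2q^q}$, we have $B_n=o(n)$. The conditional mean in (8) lies between $0$ and $nf(1/q)=o(n)$.

Let $\tau_i=\mathbb P(H_i=0\mid X)$. Posterior covariances are nonnegative, so Lemma 7(d) shows that every data-dependent set $\mathcal A$ satisfies

$$\mathbb E\Big|\sum_{i\in\mathcal A}(1-H_i-\tau_i)\Big|\le\Big(\mathbb E\sum_{j,k}\sigma_{jk}(n)\Big)^{1/2}\le C\sqrt n . \tag{9}$$

Take $S$ from Theorem 1, and let $\tilde\tau_i$ be the null probability given the bins on $i+(S\cup\{0\})$. Let $f_q$ be $f$ averaged over bins. Under $f_q$ the bins are sufficient, and their joint law with $H$ is unchanged. Comparing the two models in total variation gives
$$\mathbb E(\tilde\tau_i-\tau_i)^2\le\varepsilon+(K+1)\|f-f_q\|_1 .$$
Letting $\varepsilon\to0$ slowly with $n$, we obtain $|S|\le q$ and $\mathbb E|\tilde\tau_i-\tau_i|=o(1)$.

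Let $\mathcal A$ consist of the $N_R'$ voxels with the smallest $\tilde\tau_i$, with ties broken by the enumeration. Since $\tilde\tau_i$ increases with the bin of $i$, the set $\mathcal A$ is the rejection set of a local rule. It minimizes $\sum\tilde\tau_i$ among sets of its size. Apply (9) to $\mathcal A$ and to the competitor's set. On the event (8) we obtain
$$\hat N_{01}(\mathcal A)+B_n+1\le N_{01}'+U,\qquad\text{where }U\ge0\text{ and }\mathbb EU=o(n).$$

If this rule is feasible, then (4) and (8) give
$$N_{11}\ge N_R'-\hat N_{01}(\mathcal A)-B_n\ge N_{11}'-U .$$
If it is not feasible, then $\alpha N_R'\le N_{01}'+U$, and hence
$$N_{11}'\le N_R'\le\frac{(N_{01}'-\alpha'N_R')_++U}{\alpha-\alpha'} .$$
In both cases $N_{11}'-N_{11}$ is at most the last fraction. The failure of (8) adds at most one to its expectation, and the theorem follows. ∎

## REFERENCES

[1] H. D. Nguyen, G. J. McLachlan, N. Cherbuin, and A. L. Janke, "False discovery rate control in magnetic resonance imaging studies via Markov random fields," *IEEE Transactions on Medical Imaging*, vol. 33, pp. 1735–1748, 2014.

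[2] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society Series B*, vol. 57, pp. 289–300, 1995.

[3] W. Sun and T. T. Cai, "Large-scale multiple testing under dependence," *Journal of the Royal Statistical Society Series B*, vol. 71, pp. 393–424, 2009.

[4] K. Abraham, I. Castillo, and E. Gassiat, "Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach," *Journal of Machine Learning Research*, vol. 23, 2022.

[5] H. Shu, B. Nan, and R. Koeppe, "Multiple testing for neuroimaging via hidden Markov random field," *Biometrics*, vol. 71, pp. 741–750, 2015.

[6] Z. Zhao and W. Sun, "False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values," arXiv:2311.15322.

[7] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: known channel," *IEEE Transactions on Information Theory*, vol. 51, pp. 5–28, 2005.

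[8] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electronic Journal of Probability*, vol. 20, 2015.

[9] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313.

[10] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik, "Total positivity in Markov structures," *Annals of Statistics*, vol. 45, pp. 1152–1184, 2017.

[11] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282.

[12] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, pp. 27–35, 1998.

[13] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial, "The influence of variables in product spaces," *Israel Journal of Mathematics*, vol. 77, pp. 55–64, 1992.

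[14] B. T. Graham and G. R. Grimmett, "Influence and sharp-threshold theorems for monotonic measures," *Annals of Probability*, vol. 34, pp. 1726–1745, 2006.

[15] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, pp. 385–403, 2008.

[16] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Transport proofs of some discrete variants of the Prékopa–Leindler inequality," *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, vol. 22, 2021.

[17] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Communications in Mathematical Physics*, vol. 22, pp. 89–103, 1971.

[18] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *Journal of Multivariate Analysis*, vol. 10, pp. 467–498, 1980.

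[19] J. D. Storey, "A direct approach to false discovery rates," *Journal of the Royal Statistical Society Series B*, vol. 64, pp. 479–498, 2002.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.
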